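\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xl}{x_{\min}}

\begin{document}

\title{Power Allocation from a Positive Finite-State Energy Harvesting Model: A Relative Entropy Bound on the Long-Run Loss, Uniform in the Battery Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting transmitter allocates power according to a statistical model of its recharges and channel gains, and this model is never exact. We bound the throughput lost as a result. The model is a non-constant finite-state process, i.i.d.\ or Markov, with positive transition probabilities. Power is real valued, the rate is logarithmic, and the policy maximizes long-run throughput under the model. The true process may be any process on the same alphabet. We prove that the long-run loss against every causal policy, including one that knows the true law and receives forecasts, is at most a constant times the relative entropy rate between the truth and the model. The constant depends on the model but not on the battery size. Thus a parameter error costs at most the order of its square, and memory or forecasts are worth at most a constant times the information they carry. The proof rests on a sharp form of the monotonicity of the optimal policy, whose slope is governed by the inverse square of the distance to an empty or a full battery.
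\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} transmitter that lives on solar or wind energy must decide in every slot how much of its battery to spend. Spending little risks an overflow, and spending much leaves nothing for a better channel. Sinha and Chaporkar \cite{sinha} treated this as a Markov Decision Process (MDP) with i.i.d.\ recharges and channel gains. They proved that the optimal power is non-decreasing in the stored energy and in the gain, whatever the two distributions are.

The shape of the policy is therefore insensitive to the statistics. A designer also needs its performance to be insensitive. The probabilities may be wrong, the source may have memory that the model leaves out, and a better informed transmitter may have a forecast. The difficulty is that a large battery carries the effect of each decision for a long time, so small errors can accumulate. Moreover, an error of size $\delta$ in the probabilities typically changes the throughput of a policy by order $\delta$, while the relative entropy is only of order $\delta^2$.

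We show that the loss is nevertheless controlled by the relative entropy. Let the design model be a non-constant finite-state Markov chain with positive transition probabilities, which includes the i.i.d.\ statistics of \cite{sinha}. Unlike the integer, discounted formulation of that paper, we allow real powers and maximize long-run throughput. For every battery size and every true process on the same alphabet, Theorem~\ref{T2} gives
\[
\text{long-run loss per slot}\;\le\;C\times\text{relative entropy per slot},
\]
where $C$ depends only on the design model. The true process need not be stationary, ergodic or Markov. The theorem also says that, when the model is correct, the largest lead that another causal policy ever gains has an exponential tail, once stored energy is accounted for. Both statements come from Theorem~\ref{T1}, which determines how strongly the optimal power increases with the stored energy.

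Earlier guarantees that need little statistical knowledge include the constant-gap policy of Shaviv and \"Ozg\"ur \cite{shaviv} and the maximin policy of Yang and Chen \cite{yang}, both for i.i.d.\ arrivals. Look-ahead has been solved for Bernoulli arrivals \cite{zib}, and Wu et al.\ \cite{wu} measure the benefit of forecasts and correlation numerically. For general average-cost MDPs, Kara, Raginsky and Y\"uksel \cite{kara} prove that the mismatch loss is continuous in the model under ergodicity conditions. Second-order losses are known for linear quadratic control \cite{mania}, and Wang, Blanchet and Glynn \cite{wang} obtain fast rates for discounted problems, with constants that depend on the discount factor. To our knowledge, no earlier bound for this system is linear in the relative entropy for arbitrary true processes and uniform in the storage size.

The closest result in form is the bound of Barron and Cover \cite{barron} on the value of information in investment, and our tail bound is analogous to the competitive optimality of log-optimal portfolios \cite{bell}. Those problems separate over time, whereas a battery couples all slots. We borrow three further ideas. The martingale property of marginal values is classical in savings problems \cite{schechtman}. Inverse-square laws for buffers go back to Berry and Gallager \cite{berry}. The comparison with a midpoint, and the passage from a variance bound to an exponential bound, come from statistical learning \cite{bartlett,erven}. The new step is the pointwise slope estimate that makes these last two ideas work for every battery size.

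Section~\ref{SF} defines the system. In Section~\ref{SR} we study the marginal value of energy, prove the slope estimate and deduce the relative entropy bound. Section~\ref{SE} gives two examples, the first of which shows that the order of the bound cannot be improved.

\section{Formalism}\label{SF}

\subsection{System definition}

Let $X_n$ be the energy harvested just before slot $n$, and let $h_n$ be the gain-to-noise ratio in that slot. The \emph{symbol} $S_n=(X_n,h_n)$ lies in $\mathcal S=\mathcal X\times\mathcal H$, where $\mathcal X\subset[0,\infty)$ and $\mathcal H\subset(0,\infty)$ are finite. We write $s=(x_s,h_s)$ and
\[
a=\max\mathcal X,\qquad \xl=\min\mathcal X,\qquad H=\max\mathcal H .
\]
We assume that $a>0$ and $|\mathcal S|\ge2$. The battery has capacity $B>0$ and initial content $y_0\in[0,B]$. The available energy $\xi_n$, the real-valued power $P_n$ and the \emph{leftover} $y_n$ satisfy
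\begin{equation}\label{dyn}
\xi_n=\min(y_{n-1}+X_n,B),\qquad 0\le P_n\le\xi_n,\qquad y_n=\xi_n-P_n .
\end{equation}
The reward is $r_{S_n}(P_n)$, where $r_s(p)=\log(1+h_sp)$. Logarithms are natural.

The \emph{design model} is a transition matrix $q$ on $\mathcal S$ with $\eta=\min_{s,t}q(s,t)>0$. Its stationary distribution $\nu$ satisfies $\nu_s\ge\eta$. Equal rows give an i.i.d.\ model.

The \emph{true process} is any $\mathcal S$-valued sequence $S_0,S_1,\ldots$ adapted to a filtration $(\F_n)$. The filtration may contain side information, even about future symbols. A policy is \emph{causal} if $P_n$ is $\F_n$-measurable. The divergence of the truth from the model over $T$ slots is
\begin{equation}\label{KT}
K_T=\sum_{n=1}^T\E\Big[D\big(\mathbb P(S_n\in\cdot\mid\F_{n-1})\,\big\|\,q(S_{n-1},\cdot)\big)\Big],
\end{equation}
where $D$ is relative entropy. Without side information, $K_T$ is the relative entropy between the two laws of $(S_1,\ldots,S_T)$ given $S_0$.

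\subsection{Markov Decision Process formulation}

Bellman's equation for long-run throughput under the design model is
\begin{align}
\rho+W_s(y)&=\sum_t q(s,t)\,V_t\big(\min(y+x_t,B)\big),\label{bell}\\
V_s(\xi)&=\max_{0\le p\le\xi}\big\{r_s(p)+W_s(\xi-p)\big\},\label{bell2}
\end{align}
for $y,\xi\in[0,B]$. We fix any solution in which every $W_s$ is concave, non-decreasing and $H$-Lipschitz. Lemma~\ref{L1} shows that one exists. The maximizer in \eqref{bell2} is unique, and we call it $\mu^\star(\xi,s)$. Summing \eqref{bell} over time shows in the usual way that $\rho\ge0$ is the optimal long-run throughput under the design model and that $\mu^\star$ attains it. Our aim is to evaluate $\mu^\star$ under the true process.

\section{Results}\label{SR}

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $(\mathcal X,\mathcal H,q)$ and \emph{never on $B$}. We write $f\asymp g$ for $\kappa g\le f\le Cg$, and we put
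\[
c_0=\frac1{a+1/\min\mathcal H},\qquad L=1+\frac1{c_0}>a .
\]

Let $w_s$ and $m_s$ be the right derivatives of $W_s$ and $V_s$ on $[0,B)$. We call their values \emph{prices}. Set both functions to $0$ on $[B,\infty)$, set $w_s=H$ on $(-\infty,0)$, and write $\partial W_s(y)=[w_s(y),w_s(y-)]$ for every real $y$. For $c>0$ let
\[
\pi_s(c)=\Big(\frac1c-\frac1{h_s}\Big)^+,\qquad z_s(c)=\text{length of }\{y\in[0,B):w_s(y)>c\}.
\]
Here $\pi_s(c)$ is the water-filling power, which maximizes $r_s(p)-cp$ over $p\ge0$. The maximum in \eqref{bell2} uses the largest slopes of $r_s$ and $W_s$ first. Hence $V_s$ is concave and
\begin{equation}\label{merge}
m_s(\xi)>c\iff \xi<z_s(c)+\pi_s(c)\qquad(0\le\xi<B,\ c>0).
\end{equation}
We also use the sufficient condition for a maximum in \eqref{bell2}:
\begin{equation}\label{kkt}
y\ge0,\quad 0<c\in\partial W_s(y),\quad \xi=y+\pi_s(c)\le B
\quad\Longrightarrow\quad\mu^\star(\xi,s)=\pi_s(c).
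\end{equation}
Finally, differentiating \eqref{bell} gives
\begin{equation}\label{mart}
w_s(y)=\sum_tq(s,t)\,v_t(y),\qquad v_t(y):=m_t(y+x_t)\qquad(y\ge0).
\end{equation}

\subsection{Preliminary Results}

\begin{Lemma}[Prices and the Optimal Policy]\label{L1}
The following hold.
\begin{enumerate}
\item Equations \eqref{bell}--\eqref{bell2} have a solution of the stated kind.
\item For $0\le\xi<B$ we have $\mu^\star(\xi,s)=\pi_s(m_s(\xi))$ and $m_s(\xi)\in\partial W_s(\xi-\mu^\star(\xi,s))$. The power and the leftover are both non-decreasing in $\xi$, and hence $1$-Lipschitz.
\item For $0\le\xi<B$ we have $c_0\le m_s(\xi)\le H$. In particular $\mu^\star\le1/c_0$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
(\textit{Part 1}) Start from $w_s=0$ on $[0,B)$ and iterate \eqref{merge} and \eqref{mart}. The iteration preserves order. It therefore gives an increasing sequence of non-increasing, right-continuous functions with values in $[0,H]$. The limit has the same properties. The lengths $z_s(c)$ increase to those of the limit, so the limit solves \eqref{merge} and \eqref{mart}. Its integrals from $0$ satisfy \eqref{bell} with some constants $\rho_s$ in place of $\rho$. Take $\rho=\sum_s\nu_s\rho_s$, solve the Poisson equation $\rho+\alpha_s=\rho_s+\sum_tq(s,t)\alpha_t$, and add $\alpha_s$ to $W_s$.

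(\textit{Part 2}) By \eqref{merge}, $c=m_s(\xi)$ lies in $(0,H]$ and $z_s(c)\le\xi-\pi_s(c)\le z_s(c-)$. So $c\in\partial W_s(\xi-\pi_s(c))$, and \eqref{kkt} applies. As $\xi$ grows the price cannot rise, so the power cannot fall. If the price falls, the leftover cannot fall because $W_s$ is concave. If the price stays fixed, the leftover takes the whole increase. The case $\xi=B$ follows from continuity of the unique maximizer.

(\textit{Part 3}) Let $c=\min_sm_s(B-)$ and suppose that $c<c_0$. For a minimizing $s$, \eqref{merge} gives $z_s(c')+\pi_s(c')\le B$ for all $c'>c$. Hence $c>0$, and $z_s(c)<B-a$ because $\pi_s(c)>a$. Choose $s'$ to minimize $y=z_{s'}(c)$. Then $y<B-a$, so every $v_t(y)$ is at least $c$, while $w_{s'}(y)\le c$. By \eqref{mart}, every $v_t(y)$ equals $c$. Now \eqref{merge} gives $y+x_t\ge z_t(c)+\pi_t(c)>y+a$, a contradiction.
\end{IEEEproof}

It follows that, for $0\le y<B$ and every $t$,
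\begin{equation}\label{near}
v_t(y)\in\partial W_t(y')\quad\text{for some }y'\text{ with }|y'-y|<L .
\end{equation}
Indeed, take the next leftover if $y+x_t<B$, and take $y'=y+x_t$ otherwise.

Next we compare the system with water-filling under an average power constraint. Define
\[
\psi_s(c)=\max_{p\ge0}\{r_s(p)+c(x_s-p)\},\qquad \Psi(c)=\sum_s\nu_s\psi_s(c).
\]
Since $\psi_s'=x_s-\pi_s$, the function $\Psi$ has a unique minimizer $c^\star\in[c_0,H)$, and $\Psi''\asymp1$ almost everywhere (a.e.) on $[c_0/2,H]$. The net energy flows $Z_s=x_s-\pi_s(c^\star)$ have mean zero under $\nu$. They are not all zero. This is clear if $|\mathcal X|\ge2$, and if $\mathcal X=\{a\}$ then $\pi_s(c^\star)=a$ holds for at most one gain. We fix symbols $s_+$ and $s_-$ with $Z_{s_+}>0>Z_{s_-}$.

\begin{Lemma}[One-Step Bound]\label{L2}
Fix $c\in(0,H]$, let $M_s=\max_{0\le y\le B}\{W_s(y)-cy\}$, and define the non-negative convex functions
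\[
\beta_s(y)=M_s+cy-W_s(y),\qquad f_t(p)=\psi_t(c)-r_t(p)-c(x_t-p).
\]
Then $\Psi(c)\ge\rho$. Suppose that from the leftover $y$ the symbol $t$ leads, under $\mu^\star$, to overflow $o=(y+x_t-B)^+$, power $p$ and leftover $y'$. Then for every $s$,
\begin{equation}\label{step}
f_t(p)+c\,o+\beta_t(y')\le\eta^{-1}\beta_s(y)+\eta^{-2}\big(\Psi(c)-\rho\big).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Since $y'=y+x_t-o-p$, the left side equals $\psi_t(c)+M_t+cy-V_t(\min(y+x_t,B))$. By \eqref{bell}, its average under $q(s,\cdot)$ is $\beta_s(y)+e_s$, where
\[
e_s=\sum_tq(s,t)\big(\psi_t(c)+M_t\big)-M_s-\rho .
\]
Choosing $y$ with $\beta_s(y)=0$ shows that $e_s\ge0$. Also $\sum_s\nu_se_s=\Psi(c)-\rho$. So $\Psi(c)\ge\rho$ and $e_s\le(\Psi(c)-\rho)/\eta$. Every term in the average is non-negative and has weight at least $\eta$, which gives \eqref{step}.
\end{IEEEproof}

We now introduce three quantities:
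\begin{align*}
j(c)&=\Psi(c^\star)-\rho+(c-c^\star)^2,\\
\omega(y)&=\max_tv_t(y)-\min_tv_t(y),\\
d(y)&=1+\min(y,B-y).
\end{align*}
The function $\omega$ measures how much the next symbol can affect the price. We have $0\le j\le C$ on $[0,H]$, $j(0),j(H)\ge\kappa$, and $j\asymp\Psi-\rho$ on $[c_0/2,H]$.

\begin{Lemma}[Price Profile]\label{L3}
The following hold for all symbols $s,t$.
\begin{enumerate}
\item If $c\in\partial W_s(y)$, $c'\in\partial W_t(y')$ and $|y-y'|\le L$, then $|c-c'|\le Cj(c)$ and $j(c')\asymp j(c)$.
\item For $0\le y<B-\xl$ we have $\omega(y)\asymp j(w_s(y))$. For all other $y\ge0$, $\omega(y)=w_s(y)=0$.
\item For $0\le y<B$ we have $j(w_s(y))\asymp d(y)^{-2}$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
(\textit{Part 1}) Prices are bounded, so for the first claim we may assume that $j(c)$ is below a small constant. Then $c\in[c_0/2,H)$, $y\in[0,B]$ and $\beta_s(y)=0$. Fix an integer $n$ with $n|Z_{s_\pm}|\ge2L+2$. Starting from $y$, run $\mu^\star$ on $n$ copies of $s_+$ followed by $t$.

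By repeated use of \eqref{step}, all the values of $f$, $o$ and $\beta$ along this path are at most $Cj(c)$. Strong concavity of the reward on $[0,2L]$ gives $f_{s_+}(p)\ge\kappa(p-\pi_{s_+}(c))^2$. Also $|c-c^\star|\le\sqrt{j(c)}$. So each of the first $n$ steps moves the leftover by $Z_{s_+}$, up to an error of $C\sqrt{j(c)}$. The last step moves it by at most $L$. For small $j(c)$ the path therefore ends at a point $y^+\ge y+L+1$ of $[0,B]$ with $\beta_t(y^+)\le Cj(c)$. Using $s_-$ gives a point $y^-\le y-L-1$ of $[0,B]$ with the same bound.

The function $\beta_t$ is convex and non-negative. Its one-sided slopes on $[y-L,y+L]$ are thus at most $Cj(c)$ in absolute value. This says that $|c-c'|\le Cj(c)$. Then $j(c')\le2j(c)+2(c-c')^2\le Cj(c)$, and the reverse bound follows by symmetry.

(\textit{Part 2}) The upper bound follows from \eqref{near} and Part 1. Let $y<B-a$. By Lemma~\ref{L1}, $v_t(y)$ is a supergradient of $W_t$ at the next leftover, so $V_t(y+x_t)-W_t(y)\ge\psi_t(v_t(y))$. Averaging \eqref{bell} under $\nu$ gives $\rho\ge\sum_t\nu_t\psi_t(v_t(y))$. All the prices involved lie in $[c_0,H]$, where $\psi_t$ is Lipschitz. Hence
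\[
\kappa j(w_s(y))\le\Psi(w_s(y))-\rho\le\sum_t\nu_t\big[\psi_t(w_s(y))-\psi_t(v_t(y))\big]\le C\omega(y).
\]
If $B-a\le y<B-\xl$, one $v_t(y)$ is zero and another is at least $c_0$, so $\omega(y)\ge c_0$. If $y\ge B-\xl$, all of them vanish.

(\textit{Part 3}) Along steps of length at most $L$, Part 1 makes consecutive values of $j$ comparable. Since $j(0)\ge\kappa$, it follows that $j$ is positive on $[0,H]$. As $\sqrt j$ is $1$-Lipschitz, the prices in Part 1 satisfy
\[
\big|j(c)^{-1/2}-j(c')^{-1/2}\big|\le\frac{|c-c'|}{\sqrt{j(c)j(c')}}\le C .
\]
Stepping from $y$ past the nearer end of the battery gives $j(w_s(y))^{-1/2}\le Cd(y)$.

For the converse let $0\le y<B-a$, and let $t$ minimize $v_t(y)$. By \eqref{mart} and \eqref{near},
\[
w_t(y)-w_t(y+L)\ge w_t(y)-v_t(y)\ge\eta\,\omega(y).
\]
By \eqref{mart} again, $w_s$ falls over this interval by at least $\eta$ times as much as $w_t$. Parts 1 and 2 and the convexity of $j$ now give
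\[
\int_{w_s(y+L)}^{w_s(y)}\frac{dc}{j(c)}\ge\kappa .
\]
The integral of $1/j$ over the half-line that starts at $c$ and leads away from $c^\star$ is at most $2/\sqrt{j(c)}$. For any $y\in[0,B)$, we add up the steps contained in $[0,y]$, or those contained in $[y,B]$, and obtain
\begin{equation}\label{sides}
\sqrt{j(w_s(y))}\le
\begin{cases}
C/(1+y)&\text{if }w_s(y)\ge c^\star,\\
C/(1+B-y)&\text{if }w_s(y)\le c^\star.
\end{cases}
\end{equation}
Both bounds are at most $C/d(y)$.
\end{IEEEproof}

We call $B-y$ the \emph{depth} of $y$.

\begin{corollary}\label{C1}
We have $\Psi(c^\star)-\rho\le C/(1+B)^2$. Moreover, for each $R$ and all sufficiently large $B$,
\[
c^\star-w_s(y)\asymp\frac1{1+B-y}\qquad(0<B-y\le R),
\]
with constants that do not depend on $R$.
\end{corollary}

\begin{IEEEproof}
The first claim is Lemma~\ref{L3}(3) at $y=B/2$. At depth at most $R$ and for large $B$, the term $\Psi(c^\star)-\rho$ is then at most half of $j(w_s(y))$. This gives the size of $|c^\star-w_s(y)|$, and the first case of \eqref{sides} rules out $w_s(y)\ge c^\star$.
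\end{IEEEproof}

Lemma~\ref{L3} describes the fall of the price over intervals of length $L$. It still allows the price to be a staircase, and on a flat step the policy would not respond to a small change in energy. The next lemma begins to exclude this. Overflow creates a jump in the price, and we spread its effect over a whole interval.

\begin{Lemma}[A Steep Interval]\label{L4}
There are constants $B_0,C,\kappa$ with the following property. For $B\ge B_0$ there is an interval $(b_1,b_2)\subset(0,B)$, with $b_2-b_1\ge L$ and $B-b_1\le C$, on which $-w_t'\ge\kappa$ a.e.\ for every $t$.
\end{Lemma}

\begin{IEEEproof}
Call an interval \emph{steep} if $-w_t'\ge\kappa$ a.e.\ on it for all $t$. Call $u$ a \emph{jump} if $w_t(u-)-w_t(u)\ge\kappa$ for all $t$. The constant $\kappa$ decreases during the proof, but the number of operations and all depths are bounded independently of $B$. We take $B$ large enough for all the points to be positive and for Corollary~\ref{C1} to apply. We need three observations, in which $u\le B-a$.

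(a) \emph{If $(u-\ell,u)$ is steep and $u+\pi_s(w_s(u-))\le B$, then $(\tilde u-\ell,\tilde u)$ is steep, where}
\[
\tilde u=u+\pi_s(w_s(u-))-x_s .
\]
By \eqref{kkt}, the leftover at $\xi=\tilde u+x_s$ is $u$. So on $(\xi-\ell,\xi)$ the leftover lies in $[u-\ell,u]$. Between two levels in this range, $m_s$ falls by at least $\kappa$ times the increase in leftover. It also falls by at least $c_0^2$ times the increase in power. The two increases add up to the change in level. Hence $-m_s'$ is bounded below, and \eqref{mart} passes the bound to every $w_t$.

(b) \emph{Let $(c_1,c_2)\subset\partial W_s(u)$ have length at least $\kappa$, with $c_1>0$ and $u+\pi_s(c_1)<B$. If $c_2\le h_s$, the points $u+\pi_s(c)-x_s$ with $c_1<c<c_2$ form a steep interval of length at least $(c_2-c_1)/H^2$. If $c_1\ge h_s$, then $u-x_s$ is a jump.}

In the first case \eqref{kkt} shows that the leftover stays at $u$, so $m_s(\xi)=1/(\xi-u+1/h_s)$ and $-m_s'=m_s^2\ge c_0^2$. In the second case \eqref{merge} shows that $m_s$ falls by at least $c_2-c_1$ at $u$. In both cases we finish with \eqref{mart}.

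(c) \emph{For each $R$ there is $\gamma>0$ such that every $u\le B-a$ of depth at most $R$ has a symbol $s$ with $w_s(u-)>\gamma$ and}
\begin{equation}\label{up}
\pi_s\big(w_s(u-)-\gamma\big)\le x_s-\gamma .
\end{equation}
Let $s$ minimize $c=v_s(u-)$, so that $c\ge c_0$. By \eqref{mart} and Lemma~\ref{L3}, $w_s(u-)\ge c+2g$ with $g=\kappa/(1+R)^2$. For $y$ just below $u$ we thus have $v_s(y)<w_s(u-)$, so the next leftover is at least $u$. This gives $\pi_s(v_s(y))<x_s$. Hence $x_s>0$ and $\pi_s(c)\le x_s$. It follows that $\pi_s(c+g)\le(x_s-g/H^2)^+$. Take $\gamma$ to be the smallest of $g$, $g/H^2$ and the positive elements of $\mathcal X$.

\textbf{Step 1: a short steep interval.} The point $B-a$ is a jump, because $v_t$ falls there from at least $c_0$ to $0$ when $x_t=a$. Suppose that $u\le B-a$ is a jump of depth less than $2L$. Take $s$ and $\gamma$ from (c) with $R=2L$. The part of $\partial W_s(u)$ within $\gamma$ of its upper end has length bounded below, and at least half of it lies on one side of $h_s$. By \eqref{up} and (b), we get either a steep interval to the left of $u$ or a new jump at $u-x_s\le u-\gamma$.

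After boundedly many rounds we have a steep interval or a jump of depth in $[2L,3L)$. At such a jump all prices lie in $[c_0,H]$, and (b) applies to a symbol with $h_s=H$. In either event we obtain a steep interval in $[B-4L,B-a]$ whose length $\ell\in(0,1]$ does not depend on $B$.

\textbf{Step 2: moving it deeper.} Choose positive integers $n_+,n_-$ with
\[
\sigma:=n_+Z_{s_+}+n_-Z_{s_-}\in[-\ell/4,0].
\]
If $Z_{s_+}/Z_{s_-}$ is rational we can take $\sigma=0$. Otherwise these combinations are dense in $\mathbb R$. Put $n=n_++n_-$. By Corollary~\ref{C1}, we can choose $R_0\ge2L$ so that, with $R_1=R_0+(n+2)L$ and $B$ large,
\begin{equation}\label{extra}
0\le\pi_s(w_s(u-))-\pi_s(c^\star)\le\frac{\ell}{4n}
\end{equation}
for all $s$ and all $u$ of depth between $R_0$ and $R_1+(n+1)L$. For $s=s_-$ the middle term is at least a constant $\kappa_1>0$, because $\pi_{s_-}(c^\star)>0$.

Apply (a) repeatedly with the symbols supplied by (c) for $R=R_1$. Each application lowers the right endpoint by an amount between $\gamma$ and $a$. Stop when its depth lies in $[R_1,R_1+L]$.

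\textbf{Step 3: sliding it.} A \emph{pass} consists of $n_+$ applications of (a) with $s_+$ and $n_-$ applications with $s_-$. It raises the right endpoint by $-\sigma$ plus $n$ terms of the form \eqref{extra}, that is, by an amount between $\kappa_1$ and $\ell/2$. Repeat until the total rise reaches $L$. A single application moves the endpoint by at most $L$, so the depths stay in the range of \eqref{extra}, where the condition of (a) holds. At most $1+L/\kappa_1$ passes are needed. The intervals obtained after successive passes overlap, and their union is the required interval.
\end{IEEEproof}

\subsection{Main Structural Result}

\begin{theorem}[Slope of the Optimal Policy]\label{T1}
For a design model as in Section~\ref{SF}, there are $\kappa,C>0$ such that the following hold for every $B>0$ and every symbol $s$.
\begin{enumerate}
\item For a.e.\ $\xi\in(0,B)$ with $\mu^\star(\xi,s)>0$, and for a.e.\ $\xi\in(0,B)$ if $h_s=H$,
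\[
\frac{\partial\mu^\star}{\partial\xi}(\xi,s)\ge\frac{\kappa}{d(\xi)^2}.
\]
\item For $0\le\xi<B-1$, $\ \mu^\star(\xi+1,s)-\mu^\star(\xi,s)\le C/d(\xi)^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemmas~\ref{L1} and~\ref{L3} give $j(m_s(\xi))\asymp d(\xi)^{-2}$ for $0\le\xi<B$.

(\textit{Part 1}) We first record how a slope bound passes from $w_t$ to $m_t$. Let $\varphi\ge0$ be continuous and let $\Delta\ge0$. Suppose that $-w_t'\ge\varphi(w_t)-\Delta$ a.e.\ on an interval $I$ that is open in $[0,B)$. Let $m_t$ be differentiable at $\xi<B$, and let the leftover at $\xi$ belong to $I$. Put $m=m_t(\xi)$ and $\alpha=(\varphi(m)-\Delta)^+$. Then
\begin{equation}\label{ric}
-m_t'(\xi)\ge\frac{\alpha}{1+\alpha/c_0^2}\ge\varphi(m)-\Delta-\frac{\varphi(m)^2}{c_0^2}.
\end{equation}
To prove the first inequality we may assume $\alpha>0$. Increase $\xi$ slightly, and let the price fall by $\tau$. Between the old and new leftovers, $w_t$ lies in $[m-\tau,m]$. So the leftover grows by at most $\tau/(\alpha-o(1))$, while the power grows by at most $\tau/c_0^2$. Add these bounds and pass to the limit. The second inequality uses $\varphi(m)-\Delta\le\alpha\le\varphi(m)$.

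We claim that, for a small constant $\theta>0$,
\begin{equation}\label{claim}
-w_s'\ge\varphi(w_s)\quad\text{a.e.\ on }I,\text{ for all }s,
\end{equation}
in each of the following cases. The points $b_1,b_2$ are those of Lemma~\ref{L4}.

\textbf{Case 1}: $B\ge B_0$, $I=[0,b_2)$ and $\varphi(c)=\theta j(c)$.

\textbf{Case 2}: $B\ge B_0$, $I=(b_1,B)$ and $\varphi(c)=\theta c^2$.

\textbf{Case 3}: $B<B_0$, $I=[0,B)$ and $\varphi(c)=\theta c^2$.

Let $\Delta$ be the essential supremum of $\varphi(w_s(y))+w_s'(y)$ over $y\in I$ and $s\in\mathcal S$. It is finite. Suppose that $\Delta>0$.

In Cases 1 and 2, this expression is non-positive a.e.\ on $(b_1,b_2)$ for small $\theta$, by Lemma~\ref{L4}. In Cases 2 and 3 it vanishes for $y>B-\xl$. Consider any remaining $y\in I$ with $y<B-\xl$ at which all the $v_t$ are differentiable.

If $y+x_t<B$, the next leftover lies in $I$, because it is within less than $L$ of $y$ and $b_2-b_1\ge L$. So \eqref{ric} gives
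\[
-v_t'(y)\ge\varphi(v_t(y))-\Delta-\varphi(v_t(y))^2/c_0^2 .
\]
The alternative $y+x_t\ge B$ does not occur in Case 1. In Cases 2 and 3 the same inequality holds for it, since $\varphi(0)=0$.

We have $\varphi(v_t(y))\le C\theta\omega(y)$. In Case 1 this is Lemma~\ref{L3}(1)--(2) with \eqref{near}. In the other cases $d(y)$ is bounded, so $\omega(y)\ge\kappa$. Next, $\varphi$ is a quadratic with leading coefficient $\theta$. Under $q(s,\cdot)$ the numbers $v_t(y)$ have mean $w_s(y)$ and variance at least $\eta\,\omega(y)^2/4$. Averaging over $t$ therefore gives
\[
-w_s'(y)\ge\varphi(w_s(y))-\Delta+\big(\eta\theta/4-C\theta^2\big)\,\omega(y)^2 .
\]
Choose $\theta$, independently of $B$, so that the bracket is positive. Since $\omega(y)\ge\kappa/(1+B)^2$, the essential supremum is then strictly below $\Delta$. This contradiction proves \eqref{claim}.

The intervals in Cases 1 and 2 cover $[0,B)$. Apply the first inequality of \eqref{ric} with $\Delta=0$, and use $j(m_s(\xi))\asymp d(\xi)^{-2}$ or $m_s(\xi)\ge c_0$, according to the case. We get $-m_s'(\xi)\ge\kappa/d(\xi)^2$ a.e. At the points in the statement $\mu^\star=1/m_s-1/h_s$, so its derivative is at least $-m_s'/H^2$.

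(\textit{Part 2}) The leftovers at $\xi$ and $\xi+1$ differ by at most $1$. By Lemma~\ref{L3}(1), the two prices differ by at most $Cj(m_s(\xi))\le C/d(\xi)^2$. The claim follows because $\pi_s$ is Lipschitz on $[c_0,H]$.
\end{IEEEproof}

\subsection{The Relative Entropy Bound}

Run $\mu^\star$ and an arbitrary causal policy on the same symbols, from the same $y_0$. Denote their powers and leftovers by $(P_n,y_n)$ and $(P_n',y_n')$. The lead of the second policy is
\[
A_T=\sum_{n=1}^T\big[r_{S_n}(P_n')-r_{S_n}(P_n)\big].
\]
A policy can gain a temporary lead just by draining its battery. We therefore credit $\mu^\star$ for any extra energy that it still holds, and put
\[
\widetilde A_T=A_T-H\,(y_T-y_T')^+\ \ge\ A_T-HB .
\]

\begin{theorem}[Loss and Relative Entropy]\label{T2}
For a design model as in Section~\ref{SF}, there is a constant $C_q$, depending only on $(\mathcal X,\mathcal H,q)$, such that the following hold for every $B>0$, every true process on $\mathcal S$ and every causal policy.
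\begin{enumerate}
\item For every $T$, $\ \E\widetilde A_T\le C_qK_T$. In particular,
\[
\limsup_{T\to\infty}\frac{\E A_T}{T}\le C_q\limsup_{T\to\infty}\frac{K_T}{T}.
\]
\item If the conditional law of $S_n$ given $\F_{n-1}$ is $q(S_{n-1},\cdot)$ for every $n\ge1$, then
\[
\mathbb P\Big(\sup_T\widetilde A_T\ge u\Big)\le e^{-u/C_q}\qquad(u>0).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Introduce a third policy that spends $\bar P_n=(P_n+P_n')/2$ from its own battery, with $\bar y_0=y_0$. The map $y\mapsto\min(y+x,B)$ is concave and non-decreasing. Induction in \eqref{dyn} therefore shows that this policy is feasible and that $\bar y_n\ge(y_n+y_n')/2$. Define
\[
U_n=\tfrac12A_n+W_{S_n}(\bar y_n)-W_{S_n}(y_n).
\]
Then $U_0=0$. Since $W_s$ is non-decreasing and $H$-Lipschitz, $2U_n\ge\widetilde A_n$.

Fix $n$ and write $s=S_{n-1}$, $t=S_n$, $y=y_{n-1}$ and $\bar y=\bar y_{n-1}$. Let $\hat P_n=\mu^\star(\bar\xi_n,t)$ be the optimal power for the third battery. Both $P_n$ and $\hat P_n$ lie in $[0,L]$, and $r_t$ is strongly concave on $[0,L+2]$. Hence
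\begin{align*}
r_t(\bar P_n)-\tfrac12\big[r_t(P_n)+r_t(P_n')\big]&\ge\kappa\min\{(\bar P_n-P_n)^2,1\},\\
V_t(\bar\xi_n)-r_t(\bar P_n)-W_t(\bar y_n)&\ge\kappa\min\{(\bar P_n-\hat P_n)^2,1\}.
\end{align*}
For deviations above $1$ we have used that each left side grows as $\bar P_n$ moves away from $P_n$ or $\hat P_n$, respectively. The two right sides add up to at least $\kappa(\hat P_n-P_n)^2$. Since $r_t(P_n)+W_t(y_n)=V_t(\xi_n)$, we obtain
\begin{equation}\label{incr}
U_n-U_{n-1}\le\zeta(t)-\kappa(\hat P_n-P_n)^2,\qquad
\zeta(t):=\int_y^{\bar y}\big(v_t(b)-w_s(b)\big)\,db .
\end{equation}
By \eqref{mart},
\[
\sum_tq(s,t)\zeta(t)=0,\qquad|\zeta(t)|\le N:=\Big|\int_y^{\bar y}\omega(b)\,db\Big| .
\]

We now use the slope estimate. Let $s^\circ=(\xl,H)$. The function $b\mapsto\mu^\star(\min(b+\xl,B),s^\circ)$ is non-decreasing. By Theorem~\ref{T1} and Lemma~\ref{L3}, its derivative is at least $\kappa\omega(b)$ for a.e.\ $b<B-\xl$, and $\omega$ vanishes for larger $b$. So the symbol $s^\circ$ gives $|\hat P_n-P_n|\ge\kappa N$. This also shows that $N\le C$. Thus \eqref{incr} yields
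\[
U_n-U_{n-1}\le G_n(S_n),\qquad G_n(t):=\zeta(t)-\kappa_2N^2\,\mathbf 1\{t=s^\circ\},
\]
for a constant $\kappa_2>0$. The function $G_n$ is $\F_{n-1}$-measurable, and $|G_n|\le CN\le C$. Since $e^x\le1+x+x^2$ for $x\le1$, there is a constant $\theta>0$, independent of $B$, with
\begin{equation}\label{expo}
\sum_tq(s,t)\,e^{\theta G_n(t)}\le1-\theta\eta\kappa_2N^2+C\theta^2N^2\le1 .
\end{equation}
Put $C_q=2/\theta$.

(\textit{Part 1}) For any distribution $R$ on $\mathcal S$, Jensen's inequality gives
\[
\theta\sum_tR(t)G_n(t)\le D\big(R\,\|\,q(s,\cdot)\big)+\log\sum_tq(s,t)e^{\theta G_n(t)} .
\]
Take $R$ to be the conditional law of $S_n$ given $\F_{n-1}$, use \eqref{expo}, take expectations and sum over $n$. The result is $\theta\,\E U_T\le K_T$.

(\textit{Part 2}) By \eqref{expo}, $e^{\theta U_n}$ is a non-negative supermartingale that starts at $1$. Ville's maximal inequality gives $\mathbb P(\sup_nU_n\ge u/2)\le e^{-\theta u/2}$.
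\end{IEEEproof}

Define the \emph{long-run loss} of $\mu^\star$ as the supremum of $\limsup_T\E A_T/T$ over causal policies.

\begin{corollary}\label{C2}
The following hold for every battery size. In the first two parts there is no side information.
\begin{enumerate}
\item (Wrong probabilities.) If the true process is a Markov chain on $\mathcal S$ with transition matrix $q'$, the long-run loss is at most
\[
\frac{C_q}{\eta}\max_s\sum_t\big(q'(s,t)-q(s,t)\big)^2 .
\]
\item (Ignored memory.) Let the true process be stationary with a marginal of full support, and let the design model be i.i.d.\ with that marginal. The long-run loss is at most $C_q\,I(S_1;S_0,S_{-1},\ldots)$, where $I$ is mutual information and $C_q$ depends only on the marginal.
\item (Forecasts.) Let the symbols follow the design model, and let $Y$ be any random variable revealed to the competing policy at time $0$. Then
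\[
\E\widetilde A_T\le C_q\,I(Y;S_1,\ldots,S_T\mid S_0).
\]
In particular, $k$ bits of advice about the future give $\E\widetilde A_T\le C_qk\log2$ at every horizon.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For the first part, use $D(R\|R')\le\sum_t(R(t)-R'(t))^2/R'(t)$ in \eqref{KT}. For the second, the $n$th term of \eqref{KT} is $I(S_n;S_0,\ldots,S_{n-1})$, which is at most $I(S_1;S_0,S_{-1},\ldots)$. For the third, take $\F_n=\sigma(Y,S_0,\ldots,S_n)$. The $n$th term is then $I(Y;S_n\mid S_0,\ldots,S_{n-1})$, and the chain rule applies.
\end{IEEEproof}

\subsection{Possible Generalizations}

The product form of $\mathcal S$ was used for only two facts:
\begin{enumerate}
\item the net flows $Z_s$ are not all zero;
\item some symbol combines the smallest recharge with the largest gain.
\end{enumerate}
Both theorems therefore hold, with the same proofs, if the symbol has an extra finite coordinate such as an observed weather state. All transition probabilities must remain positive.

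Our proofs do not cover design models with forbidden transitions or continuous alphabets, or policies that are optimal for a discounted reward. They also do not cover integer powers, since both the slope estimate and the midpoint policy need divisible energy. We have not tried to make $C_q$ small or explicit.

\section{Examples}\label{SE}

Take $\mathcal X=\{0,1\}$, $\mathcal H=\{1\}$ and $y_0=0$. Let the design model be i.i.d.\ with equal probabilities.

We first show that the linear dependence on $K_T$ is of the right order for every $B\ge1$, even at arbitrarily small relative entropy rates. By Theorem~\ref{T1}, $\mu^\star(1,s)\ge p_0$ for some $p_0>0$ independent of $B$. Put $g=p_0-\log(1+p_0)>0$ and fix an integer $M\ge1/g$. With probability $\alpha$, let one unit of energy arrive in each of the slots $1,M+1,2M+1,\ldots$ and none in the others. With probability $1-\alpha$, let the process follow the design model. Reveal this choice at time $0$. Then $K_T=\alpha T\log2$.

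Let $T$ be a multiple of $M$. In the periodic case, $\mu^\star$ spends at least $p_0$ in each slot with a recharge. Since $p-\log(1+p)$ is non-negative and increasing, it earns at most $(1-g)T/M$. A competitor that spends $1/M$ in every slot earns at least $(1-1/(2M))T/M$. In the other case let the competitor copy $\mu^\star$. We get
\[
\E A_T\ge\frac{\alpha gT}{2M}=\frac{g}{2M\log2}\,K_T ,
\]
with a constant that depends on neither $B$ nor $\alpha$.

Second, being asymptotically optimal for large batteries does not give a policy the same guarantee. Water-filling for this design model spends $\min(\xi,1/2)$. Suppose that the true recharges are i.i.d.\ with mean $1/2+\delta$, where $0<\delta<1/2$. This policy earns at most $\log(3/2)$ per slot. By Corollary~\ref{C1}, applied to the true law, the optimal throughput tends to $\log(3/2+\delta)$ as $B\to\infty$. So water-filling loses order $\delta$ for large batteries, while $\mu^\star$ loses $O(\delta^2)$ for every battery.

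\section{Conclusion}

For finite-state design models with positive transition probabilities and real-valued power, we have shown that the throughput-optimal policy loses, in the long run, at most a constant times the relative entropy rate between the true process and the model. One constant serves all battery sizes, and the same inequality covers wrong probabilities, ignored memory and forecasts.

The reason is a quantitative form of monotonicity. At distance $d$ from an empty or full battery, the next symbol can move the price of energy by at most order $d^{-2}$. The optimal power responds to stored energy with a slope of at least that order, and the two effects balance at every level. Natural next questions are the best value of the constant for large batteries, and whether the bound survives when the design model has forbidden transitions.

\end{document}
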